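\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\M{\mathcal M}
\def\cat{\mathsf{cat}}
\def\mem{\mathsf{mem}}

\title[Unpredictable environment, memory and rational homotopy]{Reaching a target in an unpredictable environment, memory and rational homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Farber, Kurz and Pillin asked for a reaction mechanism which brings an autonomous system to its target whatever the environment does. We call a continuous motion algorithm {\it reliable} if it does so from a dense set of initial states, uniformly on compact families of motions of the environment. Its {\it memory} is the number of real parameters needed to encode its state continuously. We find an obstruction in rational homotopy which forces the memory of every reliable algorithm to grow at least linearly with time. We deduce that (a) a closed simply connected manifold on which a moving target can be reliably pursued with bounded memory is rationally elliptic, and on all other closed simply connected manifolds the optimal growth of memory is exactly linear; and (b) for $n\ge 1$ round robots with fixed targets and $m\ge 1$ moving round obstacles in $\R^d$, $d\ge 3$, suitably separated, bounded memory is possible only if $n=m=1$. For one robot and at least three separated obstacles on the plane there is no reliable algorithm of bounded speed, whatever its memory. The same holds for two obstacles if the robot stops on arrival.
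\end{abstract}
\maketitle

\section{Reaching a target in an unpredictable environment}

\subsection{} A drone has to dock at a given point while other aircraft, whose plans it does not know, fly nearby. Can one program it so that its arrival is guaranteed? In the parametrised approach of Cohen, Farber and Weinberger \cite{CFW}, such a situation is described by a fibration of configuration spaces $p:E\to B$. The points of $B$ are the states of the environment, and the fibre over $b$ consists of the states of the system which are compatible with $b$. A target is a section $s:B\to E$.

Farber, Kurz and Pillin \cite{FKP} proved that a motion of the environment which is announced beforehand does not change the topological complexity of motion planning. For the opposite situation they introduced {\it infinitesimal reaction mechanisms}. Such a mechanism assigns to $e\in E$ and $V\in T_{p(e)}B$ a vector $\mathcal L(e,V)\in T_eE$ lying over $V$ (and not pointing outwards, if $e\in\partial E$). The dependence on $(e,V)$ is continuous but need not be linear. When the environment follows a curve $\gamma$, the system obeys
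\begin{equation}\label{ode}
\dot e=\mathcal L(e,\dot\gamma).
\end{equation}
The goal set in \cite[\S4]{FKP} is a mechanism which leads to the target for every $\gamma$. The mechanisms studied there concern collision avoidance for one robot and one obstacle, and the existence problem is left open. So is the question of what can be gained by remembering the past.

\subsection{} Some initial states must be given up. Already in a stationary environment, a continuous feedback can be globally stabilising only on a contractible space, see \cite{BB}. Belabbas and Ko \cite{BK} showed, using the homology of loop spaces, that finitely many additional state variables do not change this. In the stationary case the loss is small: the navigation functions of Koditschek and Rimon \cite{KR} succeed from a dense set of initial states on any compact connected manifold. It is therefore natural to ask for {\it a dense set of initial states from which the target is reached for all motions of the environment.}

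The order of the quantifiers matters. Convergence theorems such as those of \cite{NMV} fix the motion of the obstacles and then discard a null set, which may depend on this motion. On homogeneous spaces, the tracking controller of Welde and Kumar \cite{WK} has an exceptional set which does not depend on the future of the target; see also \cite{NB}. We know of no earlier obstruction to success from a dense set.

\subsection{} We show that the goal often cannot be attained by any continuous device with a finite-dimensional state. The precise definitions of {\it reliable algorithm} and {\it memory} are in \S\ref{sec:def}. The main result, Theorem \ref{main}, gives a condition on the odd rational homotopy groups under which the memory of every reliable algorithm at time $T$ is at least $c_1T-c_2$, with $c_1>0$. This holds however fast the system is and however slow the environment is. Up to a constant factor, it is as much memory as is needed to record the trajectory of the environment at regular intervals. There are two main consequences.

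(a) If a moving target on a closed simply connected manifold $X$ can be reliably pursued with bounded memory, then $X$ is {\it rationally elliptic}, i.e.\ $\dim\pi_*(X)\otimes\Q<\infty$. If $X$ is not rationally elliptic, linear growth of memory is both necessary and sufficient (Theorem \ref{pursuit}).

(b) For $n\ge 1$ round robots with fixed targets and $m\ge 1$ moving round obstacles in $\R^d$, $d\ge 3$, separated as in \S\ref{sec:balls}, a reliable algorithm with bounded memory exists if and only if $n=m=1$ (Theorem \ref{balls}).

On the plane we find a different obstruction, which does not involve memory. For one robot among $m\ge 3$ separated obstacles no algorithm of bounded speed is reliable. This remains true for $m=2$ if the robot stops on arrival (Theorem \ref{plane}).

All these statements concern continuous algorithms; they do not apply to algorithms which make discontinuous decisions.

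\section{Motion algorithms, winning states and memory}\label{sec:def}

This section contains the definitions and an upper bound for the memory.

\subsection{} Let $p:E\to B$ be a continuous map from a metric space to a Riemannian manifold, with a continuous section $s$. Local triviality will not be needed for the lower bounds. Fix the initial state $b_0\in B$ of the environment and put $X=p^{-1}(b_0)$. Let $\M$ be the space of smooth curves $\gamma:[0,\infty)\to B$ with $\gamma(0)=b_0$ and $|\dot\gamma|\le 1$. It carries the topology of uniform convergence of all derivatives on compact intervals. Rescaling the metric of $B$ replaces the speed limit $1$ by any other.

\begin{definition}
A motion algorithm is a continuous map $L:X\times\M\times[0,\infty)\to E$ such that $L(x,\gamma,0)=x$ and $p(L(x,\gamma,t))=\gamma(t)$. It is causal if $L(x,\gamma,t)$ depends only on $x$ and $\gamma|_{[0,t]}$.
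\end{definition}

The algorithms which we construct are causal. The impossibility results do not assume causality.

\begin{definition}
A state $x\in X$ is winning if ${\rm dist}(L(x,\gamma,t),s(\gamma(t)))\to 0$ as $t\to\infty$, uniformly for $\gamma$ in each compact subset of $\M$. The algorithm $L$ is reliable if its winning states are dense in $X$.
\end{definition}

Uniformity is automatic if the target is stable, i.e.\ if for every $\epsilon>0$ there is $\delta>0$ such that a trajectory which comes $\delta$-close to the target stays $\epsilon$-close afterwards. Indeed, being $\delta$-close at a given time is an open condition on $\gamma$. For a stable target, therefore, each non-winning state is defeated by an actual motion of the environment.

\subsection{} Let $\M_T\subset\M$ consist of the curves which are constant on $[T,\infty)$.

\begin{definition}
The memory $\mem_L(T)$ is the least integer $D\ge 0$ for which there are continuous maps $\mu:X\times\M_T\to\R^D$ and $\lambda:{\rm im}(\mu)\times[0,\infty)\to E$ satisfying
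$$L(x,\gamma,T+t)=\lambda(\mu(x,\gamma),t)\quad\mbox{for all}\quad x\in X,\ \gamma\in\M_T,\ t\ge 0.$$
If there is no such $D$, we put $\mem_L(T)=\infty$.
\end{definition}

One should think of $\mu(x,\gamma)$ as the full state of the machine at time $T$. A smooth infinitesimal reaction mechanism which is {\it complete} (the solutions of (\ref{ode}) exist for all $t\ge 0$) defines a causal algorithm with $\mem_L(T)\le 2\dim E+1$: embed $E$ in a Euclidean space and take $\mu(x,\gamma)=L(x,\gamma,T)$. The memory remains bounded if the mechanism also uses higher derivatives of $\gamma$, or has finitely many internal variables which are continuously initialised and governed by differential equations. A clock and a record of the initial state are examples of such variables.

\subsection{} If $X$ is a closed connected Riemannian manifold, we put
\begin{equation}\label{xi}
\Xi(x,y)=\chi(x,y)\cdot\exp_x^{-1}(y)\in T_xX
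\end{equation}
for $x$ outside the cut locus of $y$, and $\Xi(x,y)=0$ otherwise. Here $\chi$ is a smooth positive function which decays so fast at the cut locus that $\Xi$ is smooth on $X\times X$. The flow of $\Xi(\cdot,y)$ moves each point outside the cut locus of $y$ along the shortest geodesic, and this point converges to $y$ exponentially.

Combining this flow with parallel transport, in the spirit of \cite[\S3]{FKP}, gives the upper bound.

\begin{proposition}\label{upper}
Let $p:E\to B$ be a smooth bundle of closed manifolds with connected fibre, and let $s$ be smooth. Then there is a reliable causal algorithm $L$ with $\mem_L(T)=O(T+1)$.
\end{proposition}
\begin{proof}
Choose an Ehresmann connection for which $s$ is horizontal, and a number $\eta>0$ smaller than the injectivity radius of $B$. Let $P_t^\gamma$ be the parallel transport along the broken geodesic with vertices $\gamma(0),\gamma(\eta),\dots,\gamma(\lfloor t/\eta\rfloor\eta),\gamma(t)$. It takes $s(b_0)$ to $s(\gamma(t))$, and its Lipschitz constant is at most $e^{c(t+1)}$, with $c$ independent of $\gamma$. Let $\varphi_t$ be the flow of $\Xi(\cdot,s(b_0))$ and put $L(x,\gamma,t)=P_t^\gamma(\varphi_{t^2}(x))$. All states outside the cut locus of $s(b_0)$ are winning. One may take $\mu(x,\gamma)=(x,\gamma(\eta),\dots,\gamma(\lceil T/\eta\rceil\eta))$.
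\end{proof}

\section{The case when the memory must grow}\label{sec:main}

\subsection{} We write $\pi_{\rm odd}=\bigoplus_{r\ge 1}\pi_{2r+1}$. The Lusternik--Schnirelmann category $\cat$ is normalised so that a point has category $0$.

\begin{theorem}\label{main}
Let $Y$ be a simply connected space having the homotopy type of a finite complex. Let $\rho:E\to Y$ be a continuous map whose restriction to the fibre $X$ has a right homotopy inverse. Suppose that
\begin{equation}\label{rank}
{\rm rank}\,\big[(\rho\circ s)_*:\pi_{\rm odd}(B,b_0)\otimes\Q\to\pi_{\rm odd}(Y)\otimes\Q\big]>\cat(Y).
\end{equation}
Then there are constants $c_1,c_2>0$ such that every reliable algorithm $L$ satisfies
$$\mem_L(T)\ge c_1T-c_2\quad\mbox{for all}\quad T>0.$$
\end{theorem}

The basic case is $E=B\times X$, with $\rho$ the projection to $Y=X$.

In the proof the environment performs $N$ manoeuvres in succession, each taken from a spherical family, and then stops. If the initial state was winning, the rest of the journey is a null-homotopy determined by $D$ real numbers. By density, this is approximately true for all initial states (\S\ref{sec:caps}). A partition of unity then makes certain differential forms nilpotent of order $O(D)$, with no assumption on the shape of the set of losing states. For $N\gg D$ this kills the $N$-th power of a holonomy operator (\S\ref{sec:est}), whereas (\ref{rank}) provides a holonomy operator which is not nilpotent (\S\ref{sec:models}).

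Replacing $Y$ by a homotopy equivalent space, we assume that it is an open subset of $\R^q$. We write $f=\rho\circ s$ and $I=[0,1]$.

\subsection{Fans and caps}\label{sec:caps} Let $k\ge 2$ be even, let $N\ge 1$ and put $P=(S^k)^N$. Fix $o\in S^k$, and let $S_1,\dots,S_N\subset P$ be the factor spheres through $(o,\dots,o)$.

A {\it fan} is a continuous map $g:P\times I\to Y$ such that $g(z,0)$ does not depend on $z$. A {\it $D$-cap} of $g$ consists of a convex open neighbourhood $Q$ of $0\in\R^D$ and continuous maps
$$h:P\to Q,\quad R:Q\to Y\quad\mbox{with}\quad R(h(z))=g(z,1).$$
A cap extends $g$ to $P\times[0,2]$ by the formula $g(z,t)=R((2-t)h(z))$, $t\in[1,2]$. The extension is constant on both ends, so its restriction to $S_\nu\times[0,2]$ defines a map $S^{k+1}\to Y$. The cap {\it has class} $\alpha\in\pi_{k+1}(Y)$ if all these $N$ maps represent $\alpha$.

\begin{definition}
A deformation with $D$-caps of class $\alpha$ is a smooth map $\Psi:P\times I\times Y\to Y$ with $\Psi(z,0,y)=y$ and with the following property. The space $Y$ is covered by open sets $O$, each equipped with smooth maps $h:P\times O\to Q$ and $R:Q\to Y$, such that for every $y\in O$ the maps $h_y=h(\cdot,y)$ and $R$ form a $D$-cap of class $\alpha$ of the fan $\Psi_y=\Psi(\cdot,\cdot,y)$.
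\end{definition}

\begin{lemma}\label{caps}
For each $\beta\in\pi_{k+1}(B,b_0)$ there is $\ell>0$ such that the following holds for all $N$. If $L$ is reliable, $T\ge N\ell$ and $\mem_L(T)=D<\infty$, then there is a deformation with $(D+q+1)$-caps of class $f_*\beta$.
\end{lemma}
\begin{proof}
Represent $\beta$ by a smooth family of loops at $b_0$, parametrised by $S^k$. We may assume that the loops are stationary near their ends, that they have speed at most $1$ and a common duration $\ell$, and that the loop with parameter $o$ is constant. For $z=(z_1,\dots,z_N)\in P$ let $\gamma_z\in\M_T$ run through the loops with parameters $z_1,\dots,z_N$ and then stay at $b_0$. Each $x\in X$ gives a fan
$$g_x(z,t)=\rho L(x,\gamma_z,tT).$$

{\it Step 1: if $x$ is winning, then $g_x$ has a $(D+1)$-cap of class $f_*\beta$.} Let $K\subset\R^D$ be the compact set of all $\mu(x,\gamma_z)$, and put $h(z)=(\mu(x,\gamma_z),1)$. On the cone $\{(\tau a,\tau);\,a\in K,\,\tau\in I\}\subset\R^{D+1}$ define
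$$R(\tau a,\tau)=\rho\lambda(a,\tau^{-1}-1)\quad\mbox{for}\quad\tau>0,\qquad R(0)=f(b_0).$$
This map is continuous because $x$ is winning. The cone is compact and contractible, so $R$ extends to $\R^{D+1}$ by Borsuk's homotopy extension theorem. We obtain a cap. Up to reparametrisation, the extended fan consists of the full trajectories $\rho L(x,\gamma_z,t)$, $t\in[0,\infty]$.

To find its class, choose a smooth function $\upsilon$ with $0\le\upsilon'\le 1$, equal to $t$ on $[0,T]$ and to $T+1$ for large $t$. The curves $\gamma_z^\sigma(t)=\gamma_z(\sigma\upsilon(t))$, where $z\in P$ and $\sigma\in I$, form a compact subset of $\M$. Hence $\rho L(x,\gamma_z^\sigma,t)$ extends continuously to $P\times I\times[0,\infty]$, with value $f(\gamma_z(\sigma(T+1)))$ at $t=\infty$. Consider the square $I\times[0,\infty]$. On the sides $\sigma=0$ and $t=0$, and at the opposite corner, the map does not depend on $z$. On the side $\sigma=1$ it gives the full trajectories, and on the side $t=\infty$ it gives the loops $f\circ\gamma_z$. So these two families define homotopic maps of the suspension of $S_\nu$. The second one represents $f_*\beta$.

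{\it Step 2: approximation.} Let $\iota:Y\to X$ be a right homotopy inverse of $\rho|_X$. Let $J$ be a homotopy from ${\rm id}_Y$ to $\rho\iota$ which is stationary near $t=0$. Define a continuous map $\Psi^0:P\times I\times Y\to Y$ by letting $\Psi^0_y$ be the path $J_y$ followed by the fan $g_{\iota(y)}$. For a winning state $x$ near $\iota(y)$, the path $J_y(t)+t(\rho(x)-\rho\iota(y))$ followed by $g_x$ is a fan with a $(D+1)$-cap of class $f_*\beta$. Since winning states are dense, $\Psi_y^0$ is a uniform limit of such fans.

Choose a smooth function $\delta:Y\to(0,\infty)$ such that $Y$ contains the ball of radius $\delta(y)$ about each of its points $y$. By Whitney's approximation theorem there is a smooth $\Psi$ with $\Psi(z,0,y)=y$ and $|\Psi-\Psi^0|<\delta\circ\Psi^0$. Fix $y$. As $P\times I$ is compact, there is a fan $g$, with a $(D+1)$-cap $(h,R)$ as above, such that $|\Psi_y-g|<\delta\circ g$. Let $Q$ be the product of $\R^{D+1}$ and the open unit ball of $\R^q$, and put
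$$R'(a,b)=R(a)+\delta(R(a))\,b,\qquad h'(z,y)=\left(h(z),\ \frac{\Psi(z,1,y)-Rh(z)}{\delta(Rh(z))}\right).$$
This is a cap of $\Psi_y$. Scaling the second component of $h'$ gives caps along the linear homotopy from $g$ to $\Psi_y$, so its class is $f_*\beta$. Finally, replace $h$ and $R$ in these formulae by close smooth approximations, and let $y$ vary in a small open set. The formulae still define caps of the fans $\Psi_y$. Their class is unchanged, since sufficiently close maps $S^{k+1}\to Y$ are homotopic.
\end{proof}

\subsection{Holonomy operators}\label{sec:models} We use Sullivan's theory over $\R$, see \cite{FHT}. The symbol $\Omega(Y)$ denotes the de Rham algebra, and morphisms of algebras are understood to commute with the differentials. Let $(\Lambda V,d)\to\Omega(Y)$ be the minimal model, so that $V^j={\rm Hom}(\pi_j(Y),\R)$. Choose a homogeneous basis $v_1,v_2,\dots$ of $V$, ordered by degree.

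We adjoin generators $u_l$ of degree $|u_l|=|v_l|-1\ge 1$ with
\begin{equation}\label{du}
du_l=w_l=v_l-\chi_l.
\end{equation}
Here $\chi_l$ is a polynomial in the generators $v_r,u_r$ with $|v_r|<|v_l|$, and {\it each monomial of $\chi_l$ contains a factor $v_r$}. This is the standard acyclic closure, and it is constructed by induction. The indicated generators form an acyclic algebra containing $dv_l$, so $dv_l=d\chi_l$ for some $\chi_l$. Suppose that the part $\chi^0$ of $\chi_l$ which contains no $v_r$ is nonzero, and let $u_r$ be the last generator occurring in it. Then $d\chi_l$ contains the uncancelled term $v_r\,\partial\chi^0/\partial u_r$, which is linear in $V$. This contradicts minimality.

Put $A_i=\Omega(Y)\otimes\Lambda(u_1,\dots,u_i)$, with the differential induced by (\ref{du}). Suppose that $|v_i|=k+1$ is odd. Since $u_i$ does not occur in $w_1,\dots,w_i$, the operator $\theta_i=\partial/\partial u_i$ is a chain map $A_i\to A_i$ of degree $-k$. We call $v_i$ {\it tame} if for every $j$ there is $N$ such that
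$$\theta_i^N:H^{j+Nk}(A_i)\to H^j(A_i)$$
vanishes.

\begin{lemma}\label{jessup}
At most $\cat(Y)$ generators of odd degree are tame.
\end{lemma}

The link between nilpotent holonomy and rational category is due to Jessup \cite{J}, and we claim no novelty for Lemma \ref{jessup}. The Appendix proves it in the form stated here.

\subsection{The main estimate}\label{sec:est}

\begin{proposition}\label{est}
Let $|v_i|=k+1$ be odd. Let $\alpha\in\pi_{k+1}(Y)$ satisfy $\langle v_i,\alpha\rangle=1$, and $\langle v_l,\alpha\rangle=0$ for the other generators of this degree. There is a constant $c=c(q,k,i)$ such that, if a deformation with $D$-caps of class $\alpha$ exists for $P=(S^k)^N$ and some $D\ge 1$, then
$$\theta_i^N:H^{j+Nk}(A_i)\to H^j(A_i)\quad\mbox{vanishes whenever}\quad N>cD+j.$$
\end{proposition}
\begin{proof}
For an algebra $A$ over $\Omega(Y)$ and a manifold $Z$ mapping to $Y$ we write $A(Z)=\Omega(Z)\otimes_{\Omega(Y)}A$. Products with $Y$ are mapped to $Y$ by the projection.

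Let $\kappa\in\Omega^k(P)$ be the sum of the pull-backs of a volume form of mass $1$ under the $N$ projections $P\to S^k$, taken with a sign which is fixed in Step 2. Since $k$ is even, $\int_P\kappa^N=\pm N!$. Put $\kappa_i=\kappa$, and $\kappa_l=0$ for $l<i$. Define integers
$$e_l=(q+1)\big(D+k(e_1+\dots+e_{l-1})\big),\qquad l=1,\dots,i.$$
They are proportional to $D$ and do not depend on $N$.

We shall construct a morphism $\psi:A_i\to A_i(P\times I\times Y)$ with properties (i) and (ii) below. For $y\in Y$, let $\psi_y:A_i\to\Omega(P\times I)$ be obtained from $\psi$ by restricting to $y$ and setting all generators $u_l$ of the target equal to zero. It is a morphism because each $w_l$ vanishes on restriction to a point. Let $\phi_y:A_i\to\Omega(P)$ be its restriction to $t=1$. We require:
\begin{enumerate}
\item[(i)] $\psi=\Psi^*$ on $\Omega(Y)$, and $\psi|_{t=0}$ is the inclusion $A_i\subset A_i(P\times Y)$;
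\item[(ii)] $(\phi_y(u_l)-\kappa_l)^{e_l+1}=0$ for all $y\in Y$ and all $l\le i$.
\end{enumerate}

{\it Step 1: local primitives.} Suppose that $\psi$ has been constructed on $A_{l-1}$. By the homotopy formula, the provisional choice
$$\psi(u_l)=u_l+\int_0^t\iota_{\partial/\partial t}\,\psi(w_l)\,dt$$
extends it to a morphism on $A_l$ satisfying (i).

Let $A'\subset A_{l-1}$ be generated over $\Omega(Y)$ by the $u_r$ with $|u_r|<|u_l|$. Then $w_l\in A'$. Consider one of the open sets $O$, with its maps $h$ and $R:Q\to Y$. Since $Q$ is convex, restriction to a point of $Q$ is a quasi-isomorphism on $A'(Q)$. It kills $w_l$. Therefore
$$w_l=d\xi\quad\mbox{for some}\quad\xi\in A'(Q).$$
For $y\in O$ we have $Rh_y=\Psi_y(\cdot,1)$, so $h_y^*$ and $\phi_y$ together define a morphism $A'(Q)\to\Omega(P)$. Let $\xi_y$ be the image of $\xi$. The form $\phi_y(u_l)-\xi_y$ is closed.

The form $\xi_y$ lies in the subalgebra of $\Omega(P)$ generated by $h_y^*\Omega(Q)$ and the forms $\phi_y(u_r)$, $r<l$. By (ii) this subalgebra vanishes in degrees above $D+k(e_1+\dots+e_{l-1})$. Since $\xi_y$ has positive degree,
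\begin{equation}\label{nil}
\xi_y^{\,e+1}=0,\quad\mbox{where}\quad e=e_l/(q+1).
\end{equation}

{\it Step 2: the form $\phi_y(u_l)-\xi_y$ is cohomologous to $\kappa_l$.} If $|u_l|<k$, this holds because $H^{|u_l|}(P)=0$. Suppose that $|u_l|=k$. We have to compute the integral over each $S_\nu$.

The pull-back by $(z,t)\mapsto(2-t)h_y(z)$ extends to a morphism $A'(Q)\to\Omega(S_\nu\times[1,2])$ which sends each generator $u_r$ to a form restricting to $\phi_y(u_r)$ at $t=1$ and to $0$ at $t=2$. Indeed, the successive obstructions lie in the groups
$$H^{|u_r|+1}(S_\nu\times[1,2],\,S_\nu\times\{1,2\})\cong H^{|u_r|}(S^k)=0.$$
On $S_\nu\times[0,1]$ we have the morphism $\psi_y$. Reparametrise $t$ so that it is stationary near $0$, $1$ and $2$. The two morphisms then glue to a morphism $\Phi:A'\to\Omega(S^{k+1})$, which extends the pull-back by a smooth map representing $\alpha$. We apply Stokes' theorem, using $w_l=du_l$ on the first cylinder and $w_l=d\xi$ on the second. Both primitives vanish at the outer ends, so
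$$\int_{S^{k+1}}\Phi(w_l)=\pm\int_{S_\nu}(\phi_y(u_l)-\xi_y).$$
The sign depends only on orientation conventions, and we give the same sign to $\kappa$.

On the other hand, $\Phi$ induces a morphism from the Sullivan algebra $\Lambda V\otimes\Lambda(u_r;\,|u_r|<k)$ to $\Omega(S^{k+1})$. Up to homotopy it lifts to the minimal model of $S^{k+1}$, an exterior algebra on one generator of integral $1$. The lift kills the decomposable element $\chi_l$. By the definition of the pairing of $V$ with $\pi_*(Y)$, it sends $v_l$ to $\langle v_l,\alpha\rangle$ times the generator. Hence $\int\Phi(w_l)=\langle v_l,\alpha\rangle$, as required.

{\it Step 3: patching.} By Step 2, for $y\in O$ we can write
$$\phi_y(u_l)-\kappa_l-\xi^O_y=d\eta^O_y,$$
where the superscript records the open set. Hodge theory on $P$ gives primitives $\eta^O_y$ depending smoothly on $y$. After refining the cover, choose a subordinate smooth partition of unity $\{\tau_O\}$ such that at most $q+1$ of its functions are nonzero at any point. View $\eta=\sum\tau_O\eta^O$ as a form on $P\times Y$, and replace $\psi(u_l)$ by $\psi(u_l)-d(t\eta)$. Property (i) is preserved, and now
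$$\phi_y(u_l)-\kappa_l=\sum_O\tau_O(y)\,\xi^O_y.$$
If $|u_l|$ is even, this is a sum of at most $q+1$ commuting forms satisfying (\ref{nil}), and (ii) follows. If $|u_l|$ is odd, (ii) is trivial. This completes the construction of $\psi$.

{\it Step 4: integration over $P$.} Let $\psi'$ agree with $\psi$ on $A_{i-1}$, and put $\psi'(u_i)=\psi(u_i)-\kappa$. This is again a morphism. Denote its restrictions to $t=0$ and $t=1$ by $\psi'_0$ and $\psi'_1$. Let $\zeta\in A_i$ be a cocycle of degree $j+Nk$. The cocycles $\psi'_1(\zeta)$ and
$$\psi'_0(\zeta)=\sum_{r\ge 0}\frac{(-\kappa)^r}{r!}\,\theta_i^r\zeta$$
are cohomologous in $A_i(P\times Y)$. Integration over $P$ is a chain map $A_i(P\times Y)\to A_i$, and it sends $\psi'_0(\zeta)$ to $\pm\theta_i^N\zeta$. It remains to show that it sends $\psi'_1(\zeta)$ to zero.

The algebra $A_i(P\times Y)$ is bigraded by the degree along $P$ and the remaining degree, which we call the {\it weight}. Only the part of $\psi'_1(\zeta)$ of weight $j$ contributes to the integral. Write $\psi'_1(u_l)=b_l+b_l^+$, where $b_l$ has weight $0$ and $b_l^+$ is a sum of terms of positive weight. Then $b_l$ is the family of forms $\phi_y(u_l)-\kappa_l$, so $b_l^{e_l+1}=0$ by (ii).

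Now $\zeta$ is a sum of monomials $\omega\,u_{l_1}\cdots u_{l_r}$ with $\omega\in\Omega(Y)$. Since $\deg\omega\le q$ and $|u_l|\le k$, we have $r\ge N-q$. Expand the image of such a monomial. A nonzero term of weight $j$ has at most $j$ factors $b_l^+$ and at most $e_1+\dots+e_i$ factors $b_l$. There are no such terms if $N>q+j+e_1+\dots+e_i$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In each odd degree choose a basis of $\pi_*(Y)\otimes\R$ which consists of homotopy classes, as many of them as possible lying in the image of $f_*$. Take the dual basis of $V$. By (\ref{rank}) and Lemma \ref{jessup}, some generator $v_i$ dual to a class $\alpha=f_*\beta$ is not tame. So there is $j$ such that $\theta_i^N:H^{j+Nk}(A_i)\to H^j(A_i)$ is nonzero for all $N$. Take $\ell$ from Lemma \ref{caps}. That lemma and Proposition \ref{est} give
$$\lfloor T/\ell\rfloor\le c\,(\mem_L(T)+q+1)+j$$
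for every reliable $L$. The numbers $\ell,c,q,j$ do not depend on $L$ or $T$.
\end{proof}

\section{Pursuit of a moving target}

\subsection{} Let $X$ be a connected Riemannian manifold. In the {\it pursuit problem} the state of the environment is the position of the target. Thus $B=X$, $E=X\times X$, and $s$ is the diagonal.

\begin{theorem}\label{pursuit}
Let $X$ be closed, simply connected and not rationally elliptic. Then there are $c_1,c_2>0$ such that every reliable algorithm for the pursuit problem satisfies $\mem_L(T)\ge c_1T-c_2$. Some reliable causal algorithm has $\mem_L(T)=O(T+1)$.
\end{theorem}
\begin{proof}
The space $\pi_{\rm odd}(X)\otimes\Q$ is infinite-dimensional \cite{FH}. Indeed, otherwise the quotient of the minimal model by finitely many initial generators would be a nontrivial polynomial algebra with zero differential. Its category is infinite, which contradicts the mapping theorem recalled in the Appendix. Now apply Theorem \ref{main}, with $Y=X$ and $\rho$ the position of the pursuer, and Proposition \ref{upper}.
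\end{proof}

For example, Theorem \ref{pursuit} applies to every closed simply connected $4$-manifold with second Betti number at least $3$.

\subsection{} Homogeneous spaces behave in the opposite way. The next statement is a first order version of the construction of \cite{WK}, and we include it for comparison.

\begin{proposition}\label{homog}
If a compact Lie group $G$ acts smoothly and transitively on $X$, then the pursuit problem has a complete smooth infinitesimal reaction mechanism which is reliable.
\end{proposition}
\begin{proof}
Define $\Xi$ by (\ref{xi}) using an invariant metric, and make it $G$-invariant by averaging $\chi$. Fix an inner product on the Lie algebra of $G$. For $V\in T_bX$ let $\zeta(V)$ be the shortest element of the Lie algebra whose vector field takes the value $V$ at $b$. Consider the mechanism
$$\dot x=\zeta(\dot\gamma)\cdot x+\Xi(x,\gamma).$$
If $\dot g=\zeta(\dot\gamma)g$ and $g(0)=1$, then $\gamma(t)=g(t)b_0$ and $x(t)=g(t)\varphi_t(x(0))$, where $\varphi_t$ is the flow of $\Xi(\cdot,b_0)$. So all states outside the cut locus of $b_0$ are winning.
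\end{proof}

For $X=Y=(S^3)^r$ both sides of (\ref{rank}) equal $r$. Hence the strict inequality in Theorem \ref{main} cannot be weakened. We do not know whether bounded memory suffices on every rationally elliptic closed simply connected manifold.

\section{Example: round robots and round obstacles}\label{sec:balls}

This section extends the two-disc model of \cite[\S5]{FKP} to any number of robots and obstacles.

\subsection{} Robots and obstacles are unit balls in $\R^d$, $d\ge 2$, with centres $x_1,\dots,x_n$ and $c_1,\dots,c_m$, where $n,m\ge 1$. The robots have fixed targets $a_1,\dots,a_n$, at mutual distances at least $2$. The obstacles leave the targets free and leave room for a robot to pass between any two of them:
\begin{align*}
B&=\{c;\ |c_j-c_{j'}|>4,\ |c_j-a_i|>2\},\\
E&=\{(x,c);\ c\in B,\ |x_i-x_{i'}|\ge 2,\ |x_i-c_j|\ge 2\}.
\end{align*}
Here $i\ne i'$ and $j\ne j'$. The target is $s(c)=(a,c)$. We call the initial state $b_0=(c^0_1,\dots,c_m^0)$ {\it sparse} if the $nm$ points $a_i-c^0_j$ are at mutual distances greater than $4$. For $n=1$ every $b_0\in B$ is sparse.

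\begin{theorem}\label{balls}
Let $d\ge 3$ and let $b_0$ be sparse. If $nm\ge 2$, then the memory of every reliable algorithm grows at least linearly in $T$. If $n=m=1$, there is a complete smooth infinitesimal reaction mechanism which is reliable.
\end{theorem}
\begin{proof}
The case $n=m=1$ is treated in \S\ref{sec:one}. Suppose that $nm\ge 2$. We allow the obstacles only rigid translations $c_j=c_j^0+\tau$. This restriction keeps a reliable algorithm reliable and does not increase its memory. By sparseness, the new base is the complement of $nm$ disjoint closed balls in the space of vectors $\tau\in\R^d$.

We use two facts. First, the inclusion of the complement of finitely many disjoint closed balls into the complement of two of their centres has a right homotopy inverse. Second, the latter space is homotopy equivalent to $S^{d-1}\vee S^{d-1}$, whose odd rational homotopy is infinite-dimensional by Hilton's theorem.

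If $m\ge 2$, take $Y=\R^d-\{c^0_1,c^0_2\}$ and $\rho=x_1-\tau$. The map $\rho s(\tau)=a_1-\tau$ has a right homotopy inverse, so the rank in (\ref{rank}) is infinite. The map $\rho|_X$ also has a right homotopy inverse: let the first robot move in a bounded part of its free space and park the others far away.

If $m=1$ and $n\ge 2$, let $Y=F(\R^d,3)$ be the space of triples of distinct points, and take $\rho=(x_1,x_2,c_1)$. To get a right homotopy inverse of $\rho|_X$, translate a triple so that its last point is $c_1^0$, dilate it about this point, and park the remaining robots far away. The map $\rho s$ factors through the fibre $\R^d-\{a_1,a_2\}$ of the Fadell--Neuwirth bundle $F(\R^d,3)\to F(\R^d,2)$, and it is onto the homotopy groups of this fibre. The bundle has a section, so these groups inject into those of $Y$. The rank in (\ref{rank}) is again infinite.

In both cases Theorem \ref{main} applies.
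\end{proof}

\subsection{One robot and one obstacle}\label{sec:one} Let $d\ge 2$ and place the target at the origin. Write $x-c=r\omega$ and $-c=r_*\omega_*$, where $\omega,\omega_*$ are unit vectors, $r\ge 2$ and $r_*>2$. Put $\sigma=(r-2)/(r_*-2)\ge 0$. Then $(\omega,\sigma,c)$ are coordinates on $E$, and the target is given by $\omega=\omega_*$, $\sigma=1$. Consider the mechanism
\begin{equation}\label{one}
\dot\sigma=1-\sigma,\qquad
\dot\omega=\langle\omega,\omega_*\rangle\dot\omega_*-\langle\omega,\dot\omega_*\rangle\omega_*+\omega_*-\langle\omega,\omega_*\rangle\omega.
\end{equation}
It is smooth and complete, and it points inwards on $\partial E=\{\sigma=0\}$. The function $g=\langle\omega,\omega_*\rangle$ satisfies $\dot g=1-g^2$. Unless $\omega(0)=-\omega_*(0)$, both $g$ and $\sigma$ tend to $1$ exponentially, independently of $\gamma$. Since $r_*$ grows at most linearly, $x\to 0$ uniformly in $\gamma$. So every state is winning except those on the ray directly behind the obstacle.

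\section{A vehicle of bounded speed on the plane}

\subsection{} We keep the model of \S\ref{sec:balls}, with $d=2$, $n=1$ and the target at the origin. An algorithm {\it has bounded speed} if its trajectories have a common Lipschitz constant on $[0,\infty)$ whenever $x$ is confined to a compact subset of $X$ and the values of $\gamma$ to a compact subset of $B$. It {\it stops on arrival} if a robot which is exactly at the target at some moment remains there. The mechanism (\ref{one}) has both properties.

\begin{theorem}\label{plane}
Let $d=2$ and $n=1$. If $m\ge 3$, no algorithm of bounded speed is reliable. If $m=2$, no algorithm of bounded speed which stops on arrival is reliable.
\end{theorem}

In the proof the obstacles repeat one braid at a constant tempo. The braid is of the kind used for stirring fluids in \cite{BAS}, and the limits (\ref{theta}) below imitate Franks' construction of a semiconjugacy \cite{Fr}.

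\begin{proof}
Mark three points of the plane: $c_1^0,c_2^0,c_3^0$ if $m\ge 3$, and $c_1^0,c_2^0,0$ if $m=2$. The double cover of $S^2=\R^2\cup\{\infty\}$ branched at these points and at $\infty$ is a torus $\R^2/\Z^2$. Let $\wp:\R^2\to S^2$ be the resulting map from its universal cover. The pure braid $\sigma_1^2\sigma_2^{-2}$ on the marked points acts on the homology of the torus, up to sign and conjugation, by
$$A=\left[\begin{array}{cc}5&2\\2&1\end{array}\right],$$
see \cite{FM}. The eigenvalues of $A$ are $\lambda^{\pm1}$, where $\lambda=3+2\sqrt2$.

Dilations show that the inclusion of $B$ into the space of $m$-tuples of distinct nonzero points is a homotopy equivalence. Hence our braid is realised by a smooth $1$-periodic curve $\gamma:\R\to B$ with $\gamma(0)=b_0$. Choose a smooth, compactly supported, $1$-periodic time-dependent vector field on the plane which vanishes on the open unit disc $U$ and whose flow $H_t$ carries the centres of the obstacles along $\gamma$. Then $H_{t+1}=H_tH_1$. In suitable coordinates $H_1$ has a lift $F:\R^2\to\R^2$ with $F(v+\nu)=F(v)+A\nu$ for $\nu\in\Z^2$. In particular the maps $F^{\pm1}-A^{\pm1}$ are bounded. Choose independent linear forms $\ell_\pm$ with $\ell_\pm A^{\pm1}=\lambda\ell_\pm$.

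Fix $\epsilon>0$ so small that the curves $t\mapsto\gamma(\omega t)$, $|\omega|\le\epsilon$, lie in $\M$. The set $\tilde X=\wp^{-1}(X)$ is connected, since it is obtained from the plane by removing a locally finite family of points and of open discs with disjoint closures. For $v\in\tilde X$ let $x_\omega(t)$ be the trajectory of the robot which starts at $\wp(v)$, for the motion $\gamma(\omega t)$. The path $H_{\omega t}^{-1}x_\omega(t)$ avoids the branch values, except that for $m=2$ it may reach the origin and stay there. So it has a unique lift $v_\omega(t)$ starting at $v$. This lift is continuous in $(v,\omega,t)$. Indeed, on a compact time interval beginning just before an arrival, all nearby paths stay in a small disc about the origin, so their lifts stay in one small component of its preimage.

For integers $r\ge 0$ put $z_r^\pm=F^{\pm r}(v_{\pm\epsilon}(r/\epsilon))$. The points $z_r^\pm$ and $F^{\mp1}(z^\pm_{r+1})$ are joined by a lift of the path
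$$\tau\mapsto H_{\pm\tau}^{-1}\,x_{\pm\epsilon}((r+\tau)/\epsilon),\qquad\tau\in I.$$
These paths have a common Lipschitz constant, for all $r$ and for $v$ in any compact set. By compactness of the torus, lifts of paths of sufficiently small spherical diameter have diameter at most $1$. It follows that $|z^\pm_{r+1}-A^{\pm1}z_r^\pm|$ is bounded, uniformly in $r$ and locally uniformly in $v$. Therefore the limits
\begin{equation}\label{theta}
\Theta_\pm(v)=\lim_{r\to\infty}\lambda^{-r}\ell_\pm(z_r^\pm)
\end{equation}
exist and are continuous on $\tilde X$. They satisfy $\Theta_\pm(v+\nu)=\Theta_\pm(v)+\ell_\pm(\nu)$ for $\nu\in\Z^2$. In particular the map $\Theta=(\Theta_+,\Theta_-):\tilde X\to\R^2$ is not constant.

For $o\in\wp^{-1}(0)$ the limits $\vartheta_\pm(o)=\lim\lambda^{-r}\ell_\pm(F^{\pm r}(o))$ also exist and have the same equivariance. Hence the set $\Gamma$ of all pairs $(\vartheta_+(o),\vartheta_-(o))$ is a union of at most two cosets of a lattice. It is closed and discrete.

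Suppose that $\wp(v)$ is winning. Then there is $t_0$ such that $x_\omega(t)\in U$ for all $t\ge t_0$ and all $|\omega|\le\epsilon$. By connectedness, all the corresponding points $v_\omega(t)$ lie in a single component of $\wp^{-1}(U)$. Let $o$ be the point of this component over the origin. The map $F$ permutes the components of $\wp^{-1}(U)$, and their diameters are bounded. So $|z_r^\pm-F^{\pm r}(o)|$ is bounded, and $\Theta(v)=(\vartheta_+(o),\vartheta_-(o))\in\Gamma$.

A nonconstant continuous map on a connected space cannot take all its values in $\Gamma$. Thus $\Theta^{-1}(\R^2-\Gamma)$ is nonempty and open. Its image under $\wp$ is a nonempty open subset of $X$ which contains no winning state.
\end{proof}

\subsection{} Theorems \ref{balls} and \ref{plane}, together with the mechanism (\ref{one}), settle the existence problem for one robot in the model of \S\ref{sec:balls}.

\begin{corollary}
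Let $n=1$, $m\ge 1$, $d\ge 2$ and $b_0\in B$. A reliable complete smooth infinitesimal reaction mechanism which has bounded speed and stops on arrival exists if and only if $m=1$. For $d\ge 3$ the last two requirements may be omitted.
\end{corollary}

\section{Appendix: Proof of Lemma \ref{jessup}}

Let $C$ be a minimal Sullivan algebra of finite type with generators in degrees at least $2$, and let $C^{>r}$ be its ideal of elements of word length greater than $r$. We use three results about the category of such algebras, see \cite[\S29]{FHT}.
\begin{enumerate}
\item The minimal model of $Y$ satisfies $\cat(\Lambda V)\le\cat(Y)$, see \cite{FH}.
\item The mapping theorem \cite{FH}: if $C\to C'$ is a surjective morphism of such algebras, then $\cat(C')\le\cat(C)$.
\item Hess' theorem \cite{H}: $\cat(C)\le r$ if and only if $C\to C/C^{>r}$ has a left inverse in the derived category of differential $C$-modules. Equivalently, the inclusion $C^{>r}\to C$ is zero in this category.
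\end{enumerate}
Put $C_i=\Lambda V/(v_1,\dots,v_i)$. By (1) and (2) we have $\cat(Y)\ge\cat(C_0)\ge\cat(C_1)\ge\dots\ge 0$. Lemma \ref{jessup} therefore follows from the next statement.

\begin{proposition}
If $v_i$ has odd degree and is tame, then $\cat(C_i)<\cat(C_{i-1})$.
\end{proposition}
\begin{proof}
Write $C=C_{i-1}$, $\bar C=C_i$, $v=v_i$, $u=u_i$ and $|v|=k+1$. As a graded space $C=\bar C\oplus v\bar C$, and $da=\bar da+v\,\vartheta a$ for $a\in\bar C$. Here $\bar d$ is the differential of $\bar C$ and $\vartheta$ is a chain map of degree $-k$. There are quasi-isomorphisms
$$A_i\ \longleftarrow\ \Lambda V\otimes\Lambda(u_1,\dots,u_i)\ \longrightarrow\ C[u]\ \longrightarrow\ \bar C,$$
where $du=v$ in $C[u]$. The first two commute with $\partial/\partial u$. A cocycle $a\in\bar C$ lifts to the cocycle $\sum_r(-u)^r\vartheta^ra/r!$ of $C[u]$, so $\theta_i$ corresponds to $-\vartheta$ in cohomology. Since $v$ is tame, for every integer $j$ the tower
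\begin{equation}\label{tower}
H^j(\bar C)\stackrel{\vartheta}{\longleftarrow}H^{j+k}(\bar C)\stackrel{\vartheta}{\longleftarrow}H^{j+2k}(\bar C)\longleftarrow\cdots
\end{equation}
has vanishing $\lim$ and $\lim^1$.

Multiplication by $v$ is a map of $C$-modules $\bar C\to C$ of degree $k+1$. We claim that its adjoint
\begin{equation}\label{adj}
\bar C\to{\rm RHom}_C(\bar C,C)
\end{equation}
is a quasi-isomorphism. The module $C[u]$ is a semifree resolution of $\bar C$, so the right hand side is the complex ${\rm Hom}_C(C[u],C)$. Its elements are sequences $\varphi_r=\varphi(u^r/r!)\in C$, $r\ge 0$, with
$$(d\varphi)_r=d\varphi_r-v\varphi_{r-1},\qquad\varphi_{-1}=0.$$
The map (\ref{adj}) is the inclusion of $v\bar C$ in the position $r=0$. Its cokernel has the subcomplex $\prod_{r\ge 1}v\bar C$, with quotient $\prod_{r\ge 0}\bar C$. The connecting homomorphism is
$$(a_r)_{r\ge 0}\mapsto(\vartheta a_r-a_{r-1})_{r\ge 1},\qquad a_r\in H^{j+rk}(\bar C).$$
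Its kernel and cokernel are $\lim$ and $\lim^1$ of (\ref{tower}). Both vanish, which proves the claim.

The functor ${\rm RHom}_C(\bar C,-)$ is right adjoint to restriction of scalars. Hence a morphism $M\to\bar C$ in the derived category of $\bar C$-modules is zero as soon as its composition with $v:\bar C\to C$ is zero in the derived category of $C$-modules. Let $r=\cat(C)$, and apply this to the inclusion of $M=\bar C^{>r-1}$. The composition factors through $C^{>r}\to C$, so it is zero by (3). Thus $\bar C^{>r-1}\to\bar C$ is zero. This forces $r\ge 1$, and (3) gives $\cat(\bar C)\le r-1$.
\end{proof}

\end{document}
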